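# A primal–dual interior point method for convex polynomial semidefinite programming with cube-root dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonlinear semidefinite programs in $n$ variables with a convex polynomial objective and a matrix concave polynomial constraint of order $p$. We propose a deterministic primal–dual interior point method that solves such a problem to accuracy $\varepsilon$ on a given ball containing a feasible point. In exact arithmetic it takes $\tilde O(\sqrt p+p^{1/6}n^{1/3})$ Newton steps, where the hidden factor is polynomial in the degree and in the logarithms of the dimensions, the radius, the coefficient bound and $1/\varepsilon$. For quartic data the bound is $\tilde O(\sqrt p+p^{3/10}n^{1/5})$. No self-concordance of the data, constraint qualification or interior starting point is needed. The outer iteration adapts a Gaussian average of the constraint, and the inner iteration finds an approximate barrier KKT point of the averaged problem. For degree four, and for even degree at least eight, we show that no self-concordant barrier gives these bounds through the usual path-following estimate.

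**Keywords** Nonlinear semidefinite programming · Primal–dual interior point method · Convex polynomial · Gaussian smoothing · Iteration complexity

**Mathematics Subject Classification** 90C22 · 90C25 · 90C51 · 90C60

## 1 Introduction

We consider the nonlinear semidefinite programming (SDP) problem

$$
\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad\text{subject to } X(x)\succeq0, \tag{1}
$$

where $X$ takes values in the space $\mathbf S^p$ of symmetric matrices of order $p$. Affine equality constraints are taken to have been eliminated. We make two assumptions.

**(A1)** The function $f$ and the entries of $X$ are polynomials of degree at most $d$, where $d\ge2$. The function $f$ is convex on $\mathbf R^n$. The map $X$ is matrix concave, that is, $e^TX(\cdot)e$ is concave on $\mathbf R^n$ for every vector $e$.

**(A2)** A number $R\ge1$ is known such that (1) has a feasible point with $\|x\|\le R$.

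We write $f_R$ for the least value of $f$ at such points. The class includes linear SDP and, for diagonal $X$, all programs with $p$ convex polynomial inequalities.

Linear SDP can be solved in $O(\sqrt p\log(1/\varepsilon))$ Newton steps [22]. Yamashita, Yabe and Harada [26] carried the primal–dual method over to nonlinear SDP. They proved global convergence by means of a primal–dual merit function, and they observed small iteration counts on several convex test problems. They gave no bound on these counts. We ask how many additional Newton steps the nonlinearity costs.

The standard theory does not answer this question, because $-\log\det X(x)$ need not be self-concordant under (A1). Analyses of the logarithmic barrier based on Lipschitz constants give $O(\varepsilon^{-2/3})$ steps for convex programs with scalar constraints [11,12]. A reformulation as a linear SDP is available under sum-of-squares conditions [23], but convex polynomials need not satisfy them [4]. General convex methods do apply. Cutting plane methods take $\tilde O(n)$ iterations [17], and Slot, Steurer and Wiedmer [24] used the ellipsoid method to minimize convex polynomials over polyhedra in polynomial time. The universal and entropic barriers give $\tilde O(\sqrt n)$ iterations, and the latter can be implemented by random sampling [1,5,22].

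Smaller exponents are known for special objectives. For $\ell_d$ regression, Bubeck, Cohen, Lee and Li [6] went below the square root, and exponents of at most $1/3$ were obtained in [2,9,13]. Bullins [8] obtained the exponent $1/5$ for structured quartics; see also [10]. These bounds use an explicit representation of the objective by powers of linear or quadratic forms. We obtain the exponents $1/3$ and $1/5$ without such a representation, and in the presence of nonlinear matrix constraints.

Let $\varepsilon\in(0,1)$. Let $\Lambda\ge2$ be an upper bound on $n$, $p$, $R$, $1/\varepsilon$ and the absolute values of all coefficients. The notation $\tilde O$ hides a factor $(d\log\Lambda)^{O(1)}$, with absolute constants. Arithmetic is exact.

**Theorem 1** *Under (A1) and (A2), the method of this paper finds a point $x$ with*

$$
\|x\|\le R,\qquad f(x)\le f_R+\varepsilon,\qquad X(x)\succeq-\varepsilon I
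$$

*in*

$$
\tilde O\big(\sqrt p\,(1+n/p)^{1/3}\big)
$$

*Newton steps. If $d\le4$, the exponent $1/3$ can be replaced by $1/5$.*

*Each Newton step evaluates the gradient and Hessian of a polynomial of degree at most $d$ and solves a positive definite system of order $n+2$. In addition, the method forms and factors $\tilde O(\sqrt p)$ matrices of order $O(n+p^2)$ and computes $\tilde O(1)$ Gaussian averages of the data in closed form.*

Thus a fixed number of convex polynomial constraints costs $\tilde O(n^{1/3})$ steps. For fixed degree, the bound improves on $\tilde O(\sqrt n)$ whenever $p\le n^{1-\delta}$ for a fixed $\delta>0$. For $p\ge n$ it agrees with the bound for linear SDP, up to the hidden factor.

The proof has three parts.

1. In the Newton model of [26], we replace the quadratic approximation of the Lagrangian by the Lagrangian itself. The central path can then be followed in $\tilde O(\sqrt p)$ steps, each of which is an unconstrained minimization. Keeping a convex term exact in this way resembles proximal path following [25].
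2. Gaussian averaging makes the Hessians in these subproblems vary slowly, so that they can be solved by an accelerated proximal method. This use of averaging comes from [7,14], and the acceleration from [9,15,18,19].
3. We maintain a covariance that is small enough to preserve near-optimality and large enough relative to the current level set. This is the main new step. The covariance is read off from a dual barrier that contains the log-determinant of the Hessian of the Lagrangian. Its closest precedents are the weights of [13,16].

Section 2 introduces the barrier KKT conditions. Section 3 gives the outer iteration, Algorithm SDPGS, and Section 4 gives the inner iteration, Algorithm SDPPF. Section 5 proves Theorem 1 and compares it with self-concordant barriers. Section 6 contains concluding remarks.

## 2 Optimality conditions

Until Section 5 we work with problems of the form

$$
\text{minimize } c^Tx\qquad\text{subject to } X(x)\succeq0, \tag{2}
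$$

where $X$ satisfies (A1). The optimal value is denoted by $v^*$. We put $\langle S,Z\rangle=\operatorname{tr}(SZ)$ and $\mathcal A(x)h=DX(x)h$, and a star on a linear map denotes its adjoint. A linear map between spaces of symmetric matrices is *positive* if it preserves positive semidefiniteness. The adjoint of a positive map is positive.

We use two classical tools. The first is Markov's inequality. Let $\psi$ be a univariate polynomial of degree at most $d$, and let $\operatorname{osc}\psi$ be its maximum minus its minimum on an interval of length at least one. Then, on that interval,

$$
|\psi'|\le d^2\operatorname{osc}\psi,\qquad |\psi''|\le2d^4\operatorname{osc}\psi. \tag{3}
$$

A related inequality for convex polynomials is used in [3,24].

The second is self-concordance; see [20, Sect. 4.1] and [22, Chap. 2]. Let $\phi$ be a closed convex function with open domain and positive definite Hessian, and let $\|h\|_u$ be the Hessian norm at $u$. The function is self-concordant if $|D^3\phi(u)[h]^3|\le2\|h\|_u^3$. Its Newton decrement $\delta$ at $u$ is the dual norm of $\nabla\phi(u)$. For such a function the following hold.

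**(S1)** If $s=\|h\|_u\le1/2$, then $u+h$ lies in the domain and $|\phi(u+h)-\phi(u)-D\phi(u)h-s^2/2|\le s^3$.

**(S2)** If $\delta\le1/2$, then a minimizer $u^*$ exists, $\|u^*-u\|_u\le\delta/(1-\delta)$ and $\phi(u)-\phi(u^*)\le\delta^2$. After one Newton step the decrement is at most $(\delta/(1-\delta))^2$.

**(S3)** The Legendre transform of $\phi$ is self-concordant.

Fix a positive map $\mathcal G:\mathbf S^p\to\mathbf S^n$ and a weight $\omega\ge0$. For $Z\succ0$ define

$$
b(Z)=-\log\det Z-\omega\log\det(I+\mathcal GZ),\qquad \nu=p+\omega n,
$$

$$
U(Z)=(I+\mathcal GZ)^{-1},\qquad S(Z)=-\nabla b(Z)=Z^{-1}+\omega\,\mathcal G^*U(Z).
$$

Let $\|\cdot\|_Z$ be the Hessian norm of $b$ and $\|\cdot\|_Z^*$ its dual. The point of the next lemma is that it holds for arbitrarily small $\omega$.

**Lemma 1** *The function $b$ is self-concordant, and the following hold.*

(i) *$\pm H\preceq\|H\|_Z\,Z$ for every $H\in\mathbf S^p$.*

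(ii) *$\|Z\|_Z\le\sqrt\nu$, $\|S(Z)\|_Z^*\le\sqrt\nu$ and $\langle S(Z),Z\rangle\le\nu$.*

(iii) *If $E\succeq0$, then $\|E\|_Z^*\le\langle E,Z\rangle$.*

(iv) *If $\|S-S(Z)\|_Z^*\le s$, then $S\succeq(1-s)S(Z)$.*

*Proof* Write $U=U(Z)$, $H_1=Z^{-1/2}HZ^{-1/2}$ and $H_2=U^{1/2}(\mathcal GH)U^{1/2}$. Then

$$
\|H\|_Z^2=\operatorname{tr}H_1^2+\omega\operatorname{tr}H_2^2,\qquad
D^3b(Z)[H]^3=-2\operatorname{tr}H_1^3-2\omega\operatorname{tr}H_2^3 .
$$

The spectral norm of $H_1$ is at most $\|H\|_Z$, which is (i). By positivity, $\pm\mathcal GH\preceq\|H\|_Z\,U^{-1}$. Hence the spectral norm of $H_2$ is also at most $\|H\|_Z$, and self-concordance follows.

For $H=Z$ we have $H_1=I$ and $H_2=I-U$. For general $H$ we have $\langle S(Z),H\rangle=\operatorname{tr}H_1+\omega\operatorname{tr}H_2\le\sqrt\nu\|H\|_Z$. These facts give (ii). Part (iii) follows from (i).

For (iv), there is an $H$ with $\|H\|_Z\le s$ such that

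$$
S-S(Z)=\nabla^2b(Z)H=Z^{-1}HZ^{-1}+\omega\,\mathcal G^*\big(U(\mathcal GH)U\big).
$$

The right-hand side is bounded below by $-sZ^{-1}-s\omega\,\mathcal G^*U$. □

Let $t>0$ be the reciprocal of the barrier parameter. We absorb it into the multiplier and use the Lagrangian function

$$
L_t(x,Z)=t\,c^Tx-\langle X(x),Z\rangle .
$$

A pair $(x_t,Z_t)$ is a *barrier KKT (BKKT) point* if

$$
\nabla_xL_t(x_t,Z_t)=0,\qquad X(x_t)=S(Z_t),\qquad Z_t\succ0. \tag{4}
$$

For $\omega=0$ these are the conditions of [26], with multiplier $Z_t/t$. Since $L_t(\cdot,Z_t)$ is convex, Lemma 1(ii) gives

$$
L_t(x,Z_t)\ge t\,c^Tx_t-\nu\ge t\,v^*-\nu\qquad\text{for all }x\in\mathbf R^n. \tag{5}
$$

Taking $x$ feasible shows that $c^Tx_t\le v^*+\nu/t$.

We call $(x,Z)$, with $Z\succ0$, an *approximate BKKT point* for $t$ if there is a BKKT point such that

$$
X(x)\succeq\tfrac12S(Z),\qquad Z\preceq2Z_t,\qquad c^Tx\le v^*+2\nu/t. \tag{6}
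$$

## 3 Algorithm for finding an approximate solution

For $K\in\mathbf R^{n\times n}$ and a standard Gaussian vector $\xi$, define

$$
\bar X(x,K)=\mathbb E\,X(x+K\xi)=\sum_{0\le j\le d/2}\frac{\Delta_K^jX(x)}{2^jj!},
\qquad \Delta_K=\sum_{i,l}(KK^T)_{il}\,\partial_i\partial_l. \tag{7}
$$

No sampling is needed to evaluate this average. It is jointly matrix concave in $(x,K)$, and $\bar X(x,0)=X(x)$. Adding an independent Gaussian vector and applying Jensen's inequality shows that

$$
KK^T\preceq K'K'^T\quad\Longrightarrow\quad \bar X(x,K)\succeq\bar X(x,K'). \tag{8}
$$

At a given pair $(x,K)$, define positive maps $G$ and $\mathcal T$ by

$$
G(Z)=-\nabla_x^2\langle\bar X(x,K),Z\rangle,\qquad
\langle\mathcal TU,Z\rangle=\langle U,K^TG(Z)K\rangle . \tag{9}
$$

Thus $G(Z)$ is the Hessian of the averaged Lagrangian.

**Lemma 2**

(i) *If $0\preceq U\preceq I$ and $0\le s\le1/(2d^2)$, then*

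$$
\bar X(x,K(I+sU))\succeq\bar X(x,K)-2s\,\mathcal TU .
$$

(ii) *Let $K$ be nonsingular, $Z\succeq0$ and $\phi=-\langle\bar X(\cdot,K),Z\rangle$. Then for all $x$ and $h$,*

$$
|D^3\phi(x)[h]^3|\le2\sqrt d\,\|K^{-1}h\|\,D^2\phi(x)[h]^2 .
$$

*Proof* (i) Fix a vector $e$ and put $\psi(r)=-e^T\bar X(x,K(I+rU))e$. This is a convex polynomial of degree at most $d$, and by (8) it is nondecreasing for $r\ge-1$. So $0\le\psi'\le\psi'(s)$ on $[-1,s]$. Applying (3) to $\psi'$ gives $\psi''\le d^2\psi'(s)$ on this interval. Therefore

$$
\psi'(s)\le\psi'(0)+sd^2\psi'(s),
$$

and $\psi'(s)\le2\psi'(0)$. It follows that $\psi(s)\le\psi(0)+2s\psi'(0)$. Gaussian integration by parts gives $\psi'(0)=e^T(\mathcal TU)e$.

(ii) Fix $h\ne0$, and let $e=K^{-1}h/\|K^{-1}h\|$. The polynomial $u(y)=-\langle D^2X(y)[h]^2,Z\rangle$ is nonnegative. Hence so is the univariate polynomial $v(z)=\mathbb E[u(x+K\xi)\mid e^T\xi=z]$, which has degree at most $d-2$. For a standard normal variable $z$,

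$$
D^2\phi(x)[h]^2=\mathbb E\,v(z),\qquad D^3\phi(x)[h]^3=\|K^{-1}h\|\,\mathbb E\,zv(z).
$$

The $d$-point Gauss–Hermite rule has positive weights and is exact for both expectations. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$. They therefore lie in $[-2\sqrt d,2\sqrt d]$, which proves the claim. □

Define the level sets

$$
\Omega(\gamma)=\{x: X(x)\succeq0,\ c^Tx\le v^*+\gamma\}.
$$

The outer iteration maintains a point $y_k$, a nonsingular matrix $K_k$ and positive numbers $\gamma_k,\rho_k$ such that

$$
\bar X(y_k,K_k)\succeq2^{-k-1}I, \tag{10}
$$

$$
c^Ty_k\le v^*+\gamma_k, \tag{11}
$$

$$
\|K_k^{-1}(x-x')\|\le\rho_k\qquad\text{for all }x,x'\in\Omega(\gamma_k). \tag{12}
$$

Each iteration first shrinks $K_k$ uniformly, which makes room to improve the objective. It then restores $K_k$ in the directions where the Lagrangian has little curvature. In the other directions, the curvature shows that the level set is already thin.

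**Algorithm SDPGS**

*Step 0.* (Initialize) Let $y_0,K_0,\gamma_0,\rho_0$ satisfy (10)–(12). Set $\kappa=1/(4d^2)$ and $k=0$.

*Step 1.* (Termination) If $\gamma_k\le\varepsilon$, return $y_k$.

*Step 2.* (Averaged problem) Set $\bar K=K_k/(1+\kappa)$ and form the problem

$$
\text{minimize } c^Tx\quad\text{subject to }
Y(x)=\operatorname{diag}\Big(\bar X(x,\bar K),\ \big(1-\rho_k^{-2}\|K_k^{-1}(x-y_k)\|^2\big)I_p\Big)\succeq0. \tag{13}
$$

Let $G$ and $\mathcal T$ be given by (9) at $(y_k,\bar K)$. For $Z\in\mathbf S^{2p}$ with diagonal blocks $Z^{11},Z^{22}$, set

$$
\omega=p/n,\qquad \mathcal GZ=\omega^{-1}\bar K^TG(Z^{11})\bar K .
$$

For problem (13) this gives $\nu=2p+\omega n=3p$.

*Step 3.* (Approximate BKKT point) Find an approximate BKKT point $(\hat x,Z)$ of (13) for $t=8\nu/(\kappa\gamma_k)$.

*Step 4.* (Update) Set

$$
y_{k+1}=\tfrac12(y_k+\hat x),\qquad K_{k+1}=\bar K\,(I+\kappa U(Z)),
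$$

$$
\gamma_{k+1}=(1-\kappa/4)\gamma_k,\qquad \rho_{k+1}^2=\rho_k^2+2^{15}d^8n .
$$

Increase $k$ by one and return to Step 1. □

The gap $\gamma_k$ decreases geometrically, while $\rho_k^2$ grows only additively.

**Theorem 2** *Suppose that $X$ satisfies (A1) and that (10)–(12) hold for $k=0$. Then they hold at every iteration of Algorithm SDPGS.*

*Proof* Assume (10)–(12) for $k$. We drop this index, use a plus sign for $k+1$, and write $U=U(Z)$. By (8), we have $y\in\Omega(\gamma)$ and $Y(y)\succeq2^{-k-1}I$. The set $\Omega(\gamma)$ is compact, so it contains an optimal solution of (2).

*Proof of (10).* The first block of $\omega\,\mathcal G^*U$ is $\mathcal TU$. Hence (6) gives $\bar X(\hat x,\bar K)\succeq\frac12\mathcal TU$. The pair $(y_+,K_+)$ is the midpoint of $(\hat x,\bar K)$ and $(y,\bar K(I+2\kappa U))$. By concavity, Lemma 2(i) and $\kappa\le1/16$,

$$
\bar X(y_+,K_+)\succeq\tfrac14\mathcal TU+\tfrac12\bar X(y,\bar K)-2\kappa\,\mathcal TU\succeq\tfrac12\bar X(y,K).
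$$

*Proof of (11).* For $x\in\Omega(\gamma)$ put $x^\kappa=(y+\kappa x)/(1+\kappa)$. The pair $(x^\kappa,\bar K)$ is a convex combination of $(y,K)$ and $(x,0)$. Together with (12), this shows that $x^\kappa$ is feasible for (13). Taking $x$ optimal, we see that the optimal value of (13) is at most $v^*+\gamma/(1+\kappa)$. By (6),

$$
c^T\hat x\le v^*+\frac{\gamma}{1+\kappa}+\frac{\kappa\gamma}4\le v^*+\Big(1-\frac\kappa2\Big)\gamma .
$$

Averaging this with (11) gives $c^Ty_+\le v^*+\gamma_+$.

*Proof of (12).* Let $Z_t$ be the multiplier in (6), and put $\phi(x)=t\,c^Tx-\langle Y(x),Z_t\rangle$. By (8), the optimal value of (13) is at least $v^*$. So (5) gives $\phi\ge tv^*-\nu$ everywhere.

Let $x\in\Omega(\gamma)$. The segment $[y,x^\kappa]$ is feasible for (13), so $\phi\le t(v^*+\gamma)$ on it. The oscillation of $\phi$ on this segment is therefore at most $t\gamma+\nu\le9\nu/\kappa$. Since $\nabla^2\phi(y)\succeq G(Z_t^{11})$, inequality (3) yields

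$$
(x-y)^TG(Z_t^{11})(x-y)\le\Big(\frac{1+\kappa}\kappa\Big)^2\frac{18d^4\nu}\kappa\le\frac{21d^4\nu}{\kappa^3}.
$$

Now let $h=x-x'$ with $x,x'\in\Omega(\gamma)$. The triangle inequality and $Z\preceq2Z_t$ give

$$
h^TG(Z^{11})h\le168\,d^4\nu/\kappa^3 .
$$

If $g\ge0$ and $u=1/(1+g)$, then

$$
\Big(\frac{1+\kappa}{1+\kappa u}\Big)^2\le\big(1+\kappa(1-u)\big)^2\le1+3\kappa g .
$$

We apply this to the eigenvalues $g$ of $\mathcal GZ$. Since $K_+^{-1}=(1+\kappa)(I+\kappa U)^{-1}K^{-1}$ and $\nu/\omega=3n$, we obtain

$$
\|K_+^{-1}h\|^2\le\|K^{-1}h\|^2+\frac{3\kappa}\omega\,h^TG(Z^{11})h\le\rho^2+\frac{1512\,d^4n}{\kappa^2}\le\rho_+^2 .
$$

Finally, $\Omega(\gamma_+)\subseteq\Omega(\gamma)$. □

## 4 Algorithm for finding a barrier KKT point

This section implements Step 3. We return to the notation of Section 2, with arbitrary $\mathcal G$ and $\omega$. We assume that the feasible set of (2) has diameter at most $D_0$, and that a point $y$ with $X(y)\succeq\sigma_0I$, $\sigma_0>0$, is given. Problem (13) has both properties.

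### 4.1 Primal–dual merit function

Define

$$
B(S)=\sup_{Z\succ0}\{-\langle S,Z\rangle-b(Z)\},\qquad P(S,Z)=B(S)+\langle S,Z\rangle+b(Z)\ge0 .
$$

For $\omega=0$, the function $P$ is the primal–dual barrier function of [26], up to scaling and an additive constant.

The function $B$ is convex, is nonincreasing in the semidefinite order, and is finite exactly for $S\succ0$. It is self-concordant by (S3). At $S(Z)$ its gradient is $-Z$ and its Hessian is $\nabla^2b(Z)^{-1}$. Consequently

$$
P(S,Z)=B(S)-B(S(Z))+\langle S-S(Z),Z\rangle, \tag{14}
$$

and (S1) gives

$$
|P(S,Z)-s^2/2|\le s^3\qquad\text{if } s=\|S-S(Z)\|_Z^*\le1/2. \tag{15}
$$

Our merit function is

$$
F_t(x)=t\,c^Tx+B(X(x))=L_t(x,Z)-b(Z)+P(X(x),Z). \tag{16}
$$

The second expression is valid for every $Z\succ0$. The function $F_t$ is closed and convex, and its domain is nonempty and bounded. So it has a minimizer $x_t$, and $Z_t=-\nabla B(X(x_t))$ completes a BKKT point. The algorithm never evaluates $B$.

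Set

$$
\tau=10^{-3}d^{-2},\qquad\beta=40\tau^3,\qquad\alpha=\tau^2/\sqrt\nu .
$$

We call $(x,Z)$ *$t$-central* if

$$
\|X(x)-S(Z)\|_Z^*\le\tau,\qquad F_t(x)\le\min F_t+10\beta .
$$

At such a pair we form the model

$$
m(h)=L_t(x+h,Z)-b(Z)+\tfrac12\big(\|X(x)+\mathcal A(x)h-S(Z)\|_Z^*\big)^2. \tag{17}
$$

This is a convex polynomial of degree at most $d$ on all of $\mathbf R^n$. Its Hessian has the form $G+H$ of the Newton equations in [26]: the Hessian of the Lagrangian plus a positive semidefinite barrier term.

A *path step* from $t$ to $t'$, where $|t/t'-1|\le\alpha$, finds $h$ with

$$
m(h)\le\min m+2\beta \tag{18}
$$

and then sets

$$
x'=x+h,\qquad Z'=Z-\nabla^2b(Z)^{-1}\big(X(x')-S(Z)\big).
$$

**Lemma 3** *Let $(x,Z)$ be $t$-central. Then the following hold.*

(i) *The function $m$ attains its minimum, and $m(0)-\min m\le1$.*

(ii) *After a path step, $(x',Z')$ is $t'$-central and $F_{t'}(x')\le\min F_{t'}+5\beta$.*

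(iii) *The pair $(x,Z)$ is an approximate BKKT point for $t$.*

*Proof* By concavity, $E(h)=X(x)+\mathcal A(x)h-X(x+h)\succeq0$. Put

$$
q(h)=m(h)-m(0)-Dm(0)h=\langle E(h),Z\rangle+\tfrac12\big(\|\mathcal A(x)h\|_Z^*\big)^2,
$$

and let $N=\{h:q(h)\le\tau^2\}$. This is a closed convex neighbourhood of $0$.

We first show that the model is accurate on $N$. For $h\in N$ we have $\|\mathcal A(x)h\|_Z^*\le\sqrt2\,\tau$, and Lemma 1(iii) gives $\|E(h)\|_Z^*\le\tau^2$. Therefore

$$
\|X(x+h)-S(Z)\|_Z^*\le3\tau. \tag{19}
$$

In particular $X(x+h)\succ0$ by Lemma 1(iv), so $N$ is compact. The norms in (17) and (19) are both at most $3\tau$ and differ by at most $\tau^2$. Hence (15) and (16) give

$$
|F_t(x+h)-m(h)|\le27\tau^3+3\tau^3\le\beta .
$$

Moreover, (14), (15), (19) and Lemma 1(ii) give

$$
|B(X(x+h))-B(S(Z))|\le3\tau\sqrt\nu+9\tau^2\le4\tau\sqrt\nu. \tag{20}
$$

Define

$$
\tilde F(h)=F_t(x+h)+(t/t'-1)\big(B(X(x+h))-B(S(Z))\big).
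$$

This function equals $(t/t')F_{t'}(x+h)$ up to an additive constant. On $N$ it satisfies $|\tilde F-m|\le34\tau^3\le\beta$.

We next show that the minimizers lie in $N$. For $h\in N$, centrality gives

$$
m(h)\ge F_t(x+h)-\beta\ge F_t(x)-11\beta\ge m(0)-12\beta. \tag{21}
$$

Suppose that $q(h)=\tau^2$ and $m(h)\le m(0)+2\beta$. By convexity and (21), the oscillation of $m$ on the segment $[0,h]$ is at most $14\beta$. Then (3) gives

$$
\tau^2=q(h)\le14(1+d^2)\beta\le0.7\,\tau^2,
$$

which is impossible. Hence $m>m(0)+2\beta$ on the boundary of $N$, and therefore $\tilde F>\tilde F(0)$ there. By convexity, $N$ contains the set $\{m\le m(0)+2\beta\}$ and all minimizers of $\tilde F$. Part (i) now follows from (21).

A vector $h$ satisfying (18) lies in $N$, so $\tilde F(h)\le\min\tilde F+4\beta$. Thus

$$
F_{t'}(x')-\min F_{t'}\le4\beta/(1-\alpha)\le5\beta .
$$

The update of $Z$ is a Newton step for $\langle X(x'),\cdot\rangle+b$. By (19) and (S2), the new decrement is at most $(3\tau/(1-3\tau))^2\le\tau$. This proves (ii).

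For (iii), take $t'=t$. Then $x_t-x\in N$. Since $Z_t$ minimizes $\langle X(x_t),\cdot\rangle+b$, inequality (19) and (S2) give $\|Z_t-Z\|_Z\le1/2$. Hence $Z\preceq2Z_t$. By (20),

$$
t\,c^T(x-x_t)\le10\beta+8\tau\sqrt\nu\le\nu,
$$

so $c^Tx\le v^*+2\nu/t$. The remaining condition in (6) follows from Lemma 1(iv). □

### 4.2 Path-following algorithm

Let $\bar t$ be the target value of $t$. We start by the usual device of following an auxiliary path backwards [22].

**Algorithm SDPPF**

*Step 0.* (Initial multiplier) Set $u=u_0=\max\{1,\,10\,\omega\operatorname{tr}\mathcal G(X(y)^{-1})\}$ and $Z=X(y)^{-1}/u_0$. While $u>1$, replace $u$ by $\max\{1,(1-\frac1{10\sqrt\nu})u\}$ and take one Newton step for $u\langle X(y),\cdot\rangle+b$. Then take Newton steps with $u=1$ until the decrement is at most $\tau^2$.

*Step 1.* (Auxiliary path) Set $x=y$, $c_0=\mathcal A^*(y)Z$ and $t_0=5\beta/(1+D_0\|c-c_0\|)$. Using the objective vector $c_0$, take path steps from $t=1$ to $t=t_0$.

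*Step 2.* (Main path) Using the objective vector $c$, take path steps from $t=t_0$ to $t=\bar t$. □

In Steps 1 and 2, every change of $t$ except the last is as large as permitted.

**Theorem 3** *Under the assumptions of this section, Algorithm SDPPF returns an approximate BKKT point for $\bar t$ after*

$$
O\Big(d^4\sqrt\nu\,\big(1+\log u_0+\log(1/t_0)+|\log\bar t\,|\big)\Big)
$$

*iterations. At the end of Step 0 we have $\sigma_0\operatorname{tr}Z\le2\nu$. In Steps 1 and 2, every iterate is $t$-central and satisfies $\sigma_0\operatorname{tr}Z\le2(\nu+tD_0\|c'\|)$, where $c'$ is the objective vector in use.*

*Proof* The decrement in Step 0 is $\|uX(y)-S(Z)\|_Z^*$. Initially it equals $\|\omega\,\mathcal G^*U(Z)\|_Z^*$, which is at most $\omega\operatorname{tr}\mathcal GZ\le0.1$ by Lemma 1(iii). When the decrement is at most $0.1$, we have $\|uX(y)\|_Z^*\le\sqrt\nu+0.1$. So a change of $u$ raises the decrement to at most $0.21$, and the Newton step brings it back below $0.1$. The final Newton steps converge quadratically. At the end,

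$$
\sigma_0\operatorname{tr}Z\le\langle X(y),Z\rangle\le\nu+\tau^2\sqrt\nu\le2\nu .
$$

For the objective vector $c_0$, the point $y$ minimizes $L_1(\cdot,Z)$. By (15) and (16),

$$
F_1(y)-\min F_1\le P(X(y),Z)\le\tau^4 .
$$

Thus $(y,Z)$ is $1$-central, and Lemma 3 applies throughout Step 1. That step ends with a merit gap of at most $5\beta$. Replacing $c_0$ by $c$ adds to $F_{t_0}$ a function whose oscillation on the feasible set is at most $5\beta$. Hence Step 2 starts at a $t_0$-central pair. Lemma 3 gives the claim about the output, and the count follows from the value of $\alpha$.

Finally, (5) at $x=y$ gives $\langle X(y),Z_t\rangle\le\nu+tD_0\|c'\|$, and $Z\preceq2Z_t$. □

**Remark 1** With $\omega=0$ we have $\nu=p$. Theorem 3 then reduces (2) to a number of unconstrained convex polynomial minimizations that is $O(d^4\sqrt p)$ times a logarithm, whatever the number of variables. The purpose of the averaging in Section 3 is to make these minimizations cheap.

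### 4.3 Newton method

It remains to find $h$ satisfying (18). We use an accelerated proximal point method [18,19]. As in [15], the proximal parameter is chosen in advance and the inner work is bounded in total over all proximal steps. We give the proof because polynomials lack the global smoothness assumed in [9].

In this subsection $|\cdot|$ is any Euclidean norm and $|\cdot|_*$ is its dual.

**Lemma 4** *Let $m\in C^3(\mathbf R^n)$ be $\sigma$-strongly convex in $|\cdot|$, with $m(0)-\min m\le1$. Let $\theta,\zeta\in(0,1/2]$ and $\lambda=\sigma(\theta^{-2}-1)$. Suppose that $M>0$ satisfies*

$$
|D^3m(u)[h]^3|\le\frac M{\sqrt{\lambda'}}\big(D^2m(u)[h]^2+\lambda'|h|^2\big)^{3/2} \tag{22}
$$

*for all $u$, $h$ and all $\lambda'\ge\lambda$. Let $\Gamma$ bound $|\nabla m|_*$ on the ball $|u|\le4/\sqrt\sigma$. Then a point $h$ with $m(h)\le\min m+\zeta$ can be found in*

$$
O\Big(\Big(\frac1\theta+M\sqrt{\frac\theta\sigma}\Big)\,\log\frac1\zeta\;\log\Big(2+\frac{M\Gamma}\sigma+\frac\sigma{M^2\theta^4\zeta}\Big)\Big)
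$$

*Newton steps.*

*Proof* Set $h_0=v_0=0$, $\chi=\theta^2\zeta/16$ and $J=\lceil(2/\theta)\log(4/\zeta)\rceil$. For $j=0,\dots,J-1$, put

$$
z_j=\frac{h_j+\theta v_j}{1+\theta}.
$$

Let $h_{j+1}$ minimize $m+\frac\lambda2|\cdot-z_j|^2$ to within $\chi$, and put $v_{j+1}=h_j+(h_{j+1}-h_j)/\theta$.

*The proximal iteration.* For this part of the analysis, translate so that $m$ has minimum value $0$ at the origin. Define $e_j=m(h_j)+\frac\sigma2|v_j|^2$, so that $e_0\le2$. Let $\tilde h$ be the exact proximal point, and let $u=(1-\theta)h_j$. The proximal objective is $\sigma\theta^{-2}$-strongly convex, so

$$
m(h_{j+1})+\frac\lambda2|h_{j+1}-z_j|^2+\frac\sigma{2\theta^2}|u-\tilde h|^2\le m(u)+\frac\lambda2|u-z_j|^2+\chi .
$$

On the right-hand side,

$$
m(u)\le(1-\theta)m(h_j)-\frac\sigma2\theta(1-\theta)|h_j|^2,
$$

$$
\frac\lambda2|u-z_j|^2=\frac\sigma2(1-\theta^2)\Big|\frac{\theta h_j+v_j}{1+\theta}\Big|^2\le\frac\sigma2(1-\theta)\big(\theta|h_j|^2+|v_j|^2\big).
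$$

Hence the right-hand side is at most $(1-\theta)e_j+\chi$. We also have $\frac\sigma{2\theta^2}|\tilde h-h_{j+1}|^2\le\chi$ and

$$
\theta^2|v_{j+1}|^2=|u-h_{j+1}|^2\le(1+\theta/2)|u-\tilde h|^2+(1+2/\theta)|\tilde h-h_{j+1}|^2 .
$$

Combining these inequalities gives

$$
e_{j+1}+\frac\lambda2|h_{j+1}-z_j|^2\le(1-\theta/2)e_j+4\chi/\theta. \tag{23}
$$

Thus $e_j\le2(1-\theta/2)^j+\zeta/2$, and $h_J$ has the required accuracy. The same bound shows that $|z_j|\le4/\sqrt\sigma$ in the original coordinates. Summing (23) gives $\sum_j|h_{j+1}-z_j|^2=O(\theta^2/\sigma)$. By the Cauchy–Schwarz inequality,

$$
\sum_{j<J}\big(1+M|h_{j+1}-z_j|\big)=O\big(J+M\theta\sqrt{J/\sigma}\big). \tag{24}
$$

*One proximal step.* Write $z=z_j$. For $\lambda'\ge\lambda$, condition (22) says that

$$
\phi_{\lambda'}=\frac{M^2}{4\lambda'}\Big(m+\frac{\lambda'}2|\cdot-z|^2\Big)
$$

is self-concordant. Its Hessian norm is at least $\frac M2|\cdot|$.

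Start at $u=z$ with $\lambda'=\max\{\lambda,\,5M|\nabla m(z)|_*\}$. The decrement $\delta$ is then at most $0.1$. Repeatedly replace $\lambda'$ by $\max\{\lambda,(1-a)\lambda'\}$, where

$$
a=\frac1{10(1+M|u-z|)},
$$

and take one Newton step. The change of $\lambda'$ raises the decrement to at most

$$
\frac{\delta+aM|u-z|/2}{1-a}\le\frac16,
$$

and the Newton step brings it back below $0.1$.

By (S2), each iterate is within distance $1/M$ of the minimizer of $\phi_{\lambda'}$. The distance from that minimizer to $z$ is a nonincreasing function of $\lambda'$. Hence $M|u-z|\le2+M|h_{j+1}-z|$ throughout. We therefore reach $\lambda'=\lambda$ in

$$
O\big((1+M|h_{j+1}-z|)\log(2+M\Gamma/\sigma)\big)
$$

steps. By (S2), a further $O(\log(2+\lambda/(M^2\chi)))$ Newton steps give accuracy $\chi$. The lemma now follows from (24). □

## 5 Iteration complexity

### 5.1 Proof of Theorem 1

*Initialization.* Put $V=p\Lambda((n+1)dR)^d$ and $\Pi=3V/\varepsilon$. The number $V$ bounds $|f|$ and the spectral norm of $X$ on the ball $\|x\|\le R$. It also bounds their expectations at $x=R\xi/(2\sqrt n)$.

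We apply Algorithm SDPGS to the following instance of (2), in the variables $(x,s_1,s_2)$:

$$
\text{minimize } s_1+\Pi s_2\quad\text{subject to }
\operatorname{diag}\big(X(x)+s_2I,\ s_1-f(x),\ s_2,\ R^2-\|x\|^2\big)\succeq0. \tag{25}
$$

It has $n+2$ variables and order $p+3$. By (A2), its optimal value satisfies $-V\le v^*\le f_R\le V$. Choose

$$
y_0=(0,2V,2V),\qquad\gamma_0=3V(1+\Pi),
$$

$$
K_0=\operatorname{diag}\Big(\frac R{2\sqrt n}I_n,\ 2\gamma_0,\ 2\gamma_0\Big),\qquad\rho_0^2=16n+2 .
$$

The four averaged blocks at $(y_0,K_0)$ are at least $VI$, $V$, $2V$ and $3R^2/4$, so (10) holds. Condition (11) follows from $v^*\ge-V$. On $\Omega(\gamma_0)$ we have $\|x\|\le R$, and each of $s_1,s_2$ lies in an interval of length at most $2V+\gamma_0\le2\gamma_0$. This gives (12).

*Accuracy.* The algorithm stops after $O(d^2\log(\gamma_0/\varepsilon))=\tilde O(1)$ iterations. By Theorem 2 and (8), its output is feasible for (25) and satisfies $s_1+\Pi s_2\le f_R+\varepsilon$. Hence $f(x)\le f_R+\varepsilon$. Also $\Pi s_2\le3V$, so $X(x)\succeq-\varepsilon I$. Throughout the run,

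$$
\rho_k^2=\tilde O(n). \tag{26}
$$

*The logarithmic factors.* Call a quantity *moderate* if its norm is at most $\exp(\tilde O(1))$. The update of $K_k$ gives $\|K_k\|\le\|K_0\|$ and $\|K_k^{-1}\|\le(1+\kappa)^k\|K_0^{-1}\|$. Also $y_k\in\Omega(\gamma_0)$. So the coefficients of (13), the map $\mathcal G$ and the diameter bound $D_0=2\rho_k\|K_k\|$ are moderate.

We start SDPPF at $y_k$ with $\sigma_0=2^{-k-1}$. Then $1/\sigma_0$, $u_0$, $\bar t$ and $1/\bar t$ are moderate. By Theorem 3, so are $c_0$, $1/t_0$ and the multipliers in all path steps. Since $\|E\|_Z^*\le\|Z\|\,\|E\|_F$, the coefficients of $\nabla m$ are moderate as well.

Consequently, each call of SDPPF takes $\tilde O(\sqrt p)$ iterations. The norms and parameters chosen below are within moderate factors of the standard norm and of one, respectively. So the logarithms in Lemma 4 are $\tilde O(1)$.

*The cost of a path step.* Use the norm $|h|=\|\bar K^{-1}h\|$. At a central pair of (13), Lemma 1(iv) gives $Y(x)\succeq(1-\tau)Z^{-1}$, that is, $Z\succeq(1-\tau)Y(x)^{-1}$. The second block of $Y(x)$ is at most $I$, so $\operatorname{tr}Z^{22}\ge(1-\tau)p$. This block alone therefore gives

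$$
D^2m(u)[h]^2\ge\frac{2(1-\tau)p}{(1+\kappa)^2\rho_k^2}|h|^2\ge\sigma|h|^2,\qquad\text{where }\sigma=\frac p{\rho_k^2}.
$$

The model $m$ is the sum of $-\langle\bar X(x+\cdot,\bar K),Z^{11}\rangle$ and a convex quadratic function. By Lemma 2(ii),

$$
|D^3m(u)[h]^3|\le2\sqrt d\,|h|\,D^2m(u)[h]^2. \tag{27}
$$

Thus (22) holds with $M=2\sqrt d$, and $m(0)-\min m\le1$ by Lemma 3(i). Apply Lemma 4 with $\zeta=2\beta$ and $\theta=\min\{1/2,\sigma^{1/3}\}$. By (26), condition (18) is reached in

$$
\tilde O(1+\sigma^{-1/3})=\tilde O\big((1+n/p)^{1/3}\big)
$$

Newton steps. There are $\tilde O(\sqrt p)$ path steps in all, which proves the first bound.

*Quartic data.* For $d\le4$ we may take $d=4$, so that $\beta$ is an absolute constant. Use the norm defined by $|h|_Q^2=D^2m(0)[h]^2$. It satisfies $|h|_Q^2\ge\sigma|h|^2$.

For $h\neq0$, the function $g(s)=D^2m(sh)[h]^2$ is a nonnegative quadratic polynomial. By (27), $g(\pm1/|h|)\le\exp(4)\,g(0)$. So the fourth derivative of $m$, which is constant, satisfies

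$$
D^4m[h]^4=g''\le2\exp(4)\,|h|^2g(0)\le110\,\sigma^{-1}|h|_Q^4 .
$$

For any $u$, the quadratic polynomial $s\mapsto D^2m(u+sh)[h]^2$ is nonnegative. As in [21], this bounds the third derivative:

$$
|D^3m(u)[h]^3|\le\big(2\,D^2m(u)[h]^2\,D^4m[h]^4\big)^{1/2}\le15\,\sigma^{-1/2}\big(D^2m(u)[h]^2\big)^{1/2}|h|_Q^2. \tag{28}
$$

By (3) and Lemma 3(i), the minimizer $h^*$ of $m$ satisfies $|h^*|_Q^2\le512$. Put $\sigma'=\beta/256$ and $\hat m=m+\frac{\sigma'}2|\cdot|_Q^2$. Then $\hat m(0)-\min\hat m\le1$ and $\min\hat m\le\min m+\beta$. Hence minimizing $\hat m$ to accuracy $\beta$ gives (18).

Apply Lemma 4 to $\hat m$ in the norm $|\cdot|_Q$, with strong convexity constant $\sigma'$ and $\lambda=\sigma'(\theta^{-2}-1)$. By (28), condition (22) holds with

$$
M=15(\sigma\lambda)^{-1/2}=O(\theta\sigma^{-1/2}).
$$

The number of Newton steps is therefore $\tilde O(\theta^{-1}+\theta^{3/2}\sigma^{-1/2})$. The choice $\theta=\min\{1/2,\sigma^{1/5}\}$ makes this $\tilde O((1+n/p)^{1/5})$.

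*The remaining work.* Each iteration of SDPPF factors $Z$, $I+\mathcal GZ$ and $\nabla^2b(Z)$, whose orders are $O(n+p^2)$. Each iteration of SDPGS evaluates (7) once and updates $K_k$ and its inverse. This completes the proof. □

**Remark 2** Fix $p$ and $d\ge4$, and let the data be given by their $O(n^d)$ coefficients. One application of $\Delta_K$ takes $O(n^d)$ arithmetic operations, and so does one Newton step. The total is $\tilde O(n^{d+1/3})$ operations, and $\tilde O(n^{21/5})$ for quartics. The $\tilde O(n)$ gradient evaluations of a cutting plane method, carried out directly, take $\tilde O(n^{d+1})$.

### 5.2 Comparison with self-concordant barriers

A self-concordant barrier with parameter $\vartheta$ yields the estimate $O(\sqrt\vartheta\log(1/\varepsilon))$. For barriers that share the symmetries of the $\ell_d$ ball, a nearly linear lower bound on $\vartheta$ is proved in [6]. The following elementary bound is weaker, but it needs no symmetry and suffices for our comparison.

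**Proposition 1** *Let $d$ be even. Every self-concordant barrier for the set $\{x\in\mathbf R^n:1-\sum_ix_i^d\ge0\}$ has parameter $\vartheta\ge n^{1-2/d}/6$.*

*Proof* Let $\Phi$ be such a barrier. Its Dikin ellipsoids lie in the set, so $\partial_i^2\Phi\ge1$ everywhere in the interior. Let $a=\frac12n^{-1/d}$, and let $s$ be a vector of independent random signs. Averaging over one coordinate at a time gives

$$
\mathbb E\,\Phi(as)\ge\Phi(0)+na^2/2 .
$$

Each point $as$ lies halfway from $0$ to the boundary, so $\Phi(as)\le\Phi(0)+\vartheta\log2$ by [22, Prop. 2.3.2]. Hence $\vartheta\ge n^{1-2/d}/(8\log2)$. □

Already for $p=1$, the usual estimate is therefore at least of order $n^{1/2-1/d}$, whichever barrier is used. This exponent is larger than that of Theorem 1 for $d=4$ and for every even $d\ge8$.

## 6 Concluding remarks

For convex polynomial data, and on a known ball containing a feasible point, nonlinearity multiplies the Newton step bound of linear SDP by at most $\tilde O((1+n/p)^{1/3})$. For quartic data the factor is $\tilde O((1+n/p)^{1/5})$. The Hessian of the Lagrangian plays two roles in the method. It determines the search direction, and through the dual barrier it also determines how far the data may be averaged.

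The analysis requires convexity on all of $\mathbf R^n$, so it does not cover the nonconvex problems in [26]. It is carried out in exact arithmetic, its constants are large, and we have made no numerical experiments. Proposition 1 limits the standard path-following estimate and is not a lower bound for all algorithms. We do not know whether the additive bound $\tilde O(\sqrt p+n^{1/3})$ can be attained.
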